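# A Short Proof and a Correction of the Regret Bound for Open Multi-agent Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Klabjan (2026) state a group regret bound of order $M_0+\log T+\lambda\log^2T/M_0$ for a UCB algorithm run by $M_0$ initial agents and a Poisson stream of newcomers with net rate $\lambda$. We give a short proof of their inequality, with their algorithm, conditioning events and constants, for every fixed instance and all sufficiently large horizons $T$. The proof rests on one application of Hoeffding's inequality to the rewards and does not count suboptimal pulls. The printed theorem also asserts that the inequality holds at every horizon and that the conditioning event has high probability. Both assertions are false: the regret can be polynomial in $T$ on every high-probability event. If only one agent explores, the same lemma gives the stated bound with no conditioning, uniformly in $M_0$ and $\lambda$, for large $T$. It gives the stated order for every $T\ge2$.

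## 1 INTRODUCTION

In a stochastic multi-armed bandit, a learner repeatedly chooses among arms with unknown means, and the upper confidence bound (UCB) rule has logarithmic regret (Auer et al., 2002). In the cooperative multi-agent version (MA-MAB), several agents share observations and their regrets are added. Xu and Klabjan (2026), henceforth XK, let agents join and leave at Poisson rates. Their main result is a polylogarithmic bound on the group regret, stated as their Theorem 1 without departures and their Theorem 2 with departures.

Their proof adapts the classical count of suboptimal pulls, in which an arm is charged for its pulls until its sample size reaches a threshold. In an open system, however, the round that crosses the threshold adds one pull for every agent present. The count omits this overshoot, which can be very large late in the game. This raises a question: *is there a direct reason for the bound to hold, and how much of the statement does it justify?*

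### 1.1 Main Contributions

First, we prove XK's inequality for their unchanged algorithm, with and without departures, once $T$ is large (Theorem 1). On their conditioning events the burn-in already collects all the samples that UCB needs, so there are essentially no later mistakes to count.

Second, we show that the theorem cannot be proved exactly as printed (Theorem 3). A restriction on the horizon is necessary, and no high-probability event can replace XK's conditioning events.

Third, we obtain the intended guarantee after a small change to the algorithm (Theorem 2). It holds unconditionally and allows $M_0$ to depend on $T$ in any way.

We do not treat XK's blockchain variant.

## 2 PROBLEM FORMULATION

**Rewards.** There are $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_i$. Fix an optimal arm $*$, put $\Delta_i=\mu_*-\mu_i$, and let $\Delta$ be the smallest positive gap. Sums over $i$ run over suboptimal arms.

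Each arm has an i.i.d. reward sequence, and its $n$-th pull in the whole system returns the $n$-th term. Pulls within a round are ordered by agent label. These sequences are independent of the population and of the agents' private randomness. Let $\hat\mu_i(n)$ be the mean of the first $n$ terms.

**Agents.** The $M_0\ge1$ initial agents never leave. Round $t$ has $M_t=M_0+Q_t$ agents, where the number of newcomers satisfies
$$Q_0=0,\qquad Q_t=\max\{Q_{t-1}+\xi_t,\,0\}.$$
The $\xi_t$ are i.i.d. differences of independent Poisson variables with means $\lambda_A$ and $\lambda_D$. We assume $\sqrt{\lambda_A}-\sqrt{\lambda_D}\ge1$, so that
$$\lambda:=\lambda_A-\lambda_D\ \ge\ \sqrt{\lambda_A}+\sqrt{\lambda_D}\ \ge\ 1.\tag{1}$$
XK state the squared form of this assumption. That form also allows $\lambda_A<\lambda_D$, but their event $A_2$ below is then empty.

**Objective.** If agent $m$ pulls $a_t^m$ in round $t$, the group pseudo-regret is $R_T=\sum_{t\le T}\sum_m\Delta_{a_t^m}$, where $T\ge2$. Unless stated otherwise, $L=\lceil\log T/M_0\rceil$. XK's bound is
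$$B=(M_0+\lambda M_0L)L+1+\sum_i\Big\lceil\frac{8\log T}{\Delta_i^2}\Big\rceil+\frac{\pi^2}{3}.$$
They assert that $E[R_T\mid A]\le B$ for the events
$$A_1=\{|Q_L-\lambda\log T|\le\tfrac12\}\quad(\text{when }\lambda_D=0),\qquad A_2=\{|Q_t-\lambda t|\le\tfrac12\text{ for all }t\le T\}.$$
They also assert lower bounds on $P(A_1)$ and $P(A_2)$, each at least $1-2/T$.

## 3 METHODOLOGY

### 3.1 The Original Algorithm

**Burn-in.** XK describe rounds $1,\dots,L$ in two ways, and Theorem 1 covers both. Under the *cyclic* rule, every agent pulls arm $t\bmod K$. Under the *random* rule, newcomers pull independent uniform arms while the initial agents run any cooperative algorithm.

**Aggregation.** Observations are pooled, and newcomers inherit the pool. Let $N_i(t)$ be the total number of pulls of arm $i$ in rounds $1,\dots,t$. As in XK's regret decomposition, this includes pulls by agents who have since left.

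**Arm selection.** Define
$$U_i(n,t)=\hat\mu_i(n)+\sqrt{2\log t/n},\qquad U_i(0,t)=\infty.$$
In round $t>L$, all agents pull an arm $I_t$ that maximizes $U_i(N_i(t-1),t)$.

### 3.2 The One-Explorer Algorithm

**Burn-in.** Initial agent $m$ pulls arm $((t-1)M_0+m)\bmod K$, and newcomers act arbitrarily. Every arm thus receives at least $\lfloor M_0L/K\rfloor$ pulls, even when $L<K$.

**Arm selection.** The pool and the definition of $I_t$ are unchanged. In round $t>L$, one fixed initial agent, the *explorer*, pulls $I_t$. All other agents pull an arm $J_t$ that occurs most often among $I_{L+1},\dots,I_t$.

## 4 REGRET UPPER BOUNDS

Throughout, $C$ is a sufficiently large constant that depends only on $K$ and $\Delta$. Neither algorithm uses it, and we do not optimize it. All proofs are in Appendix C.

### 4.1 The Original Algorithm

**Theorem 1.** *The original algorithm satisfies*
$$E[R_T\mid A]\le(M_0+\lambda M_0L)L\le B$$
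*in each of the following cases:*

*(a) without departures: $\lambda_D=0$, $A=A_1$ and $L\ge C$;*

*(b) with departures allowed: $A=A_2$ and $L\ge CM_0$.*

*In particular, for every fixed instance both inequalities hold for all sufficiently large $T$.*

### 4.2 The One-Explorer Algorithm

**Theorem 2.** *For any burn-in length $L$ with $M_0L\ge C$, with or without departures, the one-explorer algorithm satisfies*
$$E[R_T]\le M_0L+\lambda\Big(\tfrac34L(L+1)+\tfrac12\Big)+1+\sum_i\frac{8\log T}{\Delta_i}.\tag{2}$$
*For $L=\lceil\log T/M_0\rceil$, it follows that $E[R_T]\le B$ whenever $\log T\ge C$. For this $L$ and all $T\ge2$,*
$$E[R_T]=O\Big(M_0+\lambda+\log T+\lambda\frac{\log^2T}{M_0^2}\Big),\tag{3}$$
*with an implied constant that depends only on $K$ and $\Delta$.*

**Remark (Comparison with XK).** Theorem 2 gives XK's conclusion with $P(A)=1$, and its $\log^2T$ term is smaller by a factor $M_0$. Taking $L=\lceil\sqrt{\log T}/M_0\rceil$ in (2) gives $O(M_0+\lambda\log T)$. So the $\log^2T$ term is not intrinsic to the problem, contrary to the lower bound in XK's Theorem 9.

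## 5 REGRET LOWER BOUNDS

The next result concerns the original algorithm. Take two arms with constant rewards $3/4$ and $1/4$, and let $\lambda_A=1$ and $\lambda_D=0$. During the burn-in, let the initial agents alternate between the arms, which both burn-in rules permit. Newcomers may follow either rule. For even $L$, put $T=\lfloor e^{M_0L}\rfloor$, so that $L=\lceil\log T/M_0\rceil$.

**Theorem 3.** *In this instance, the following hold for all sufficiently large such $T$.*

*(a) If $L=2$, then $E[R_T\mid A]\ge T^{1/16}/2$ for both $A=A_1$ and $A=A_2$.*

*(b) If $M_0\ge32$, then $E[R_T\mid A]\ge T^{1/32}/20$ for every event $A$ with $P(A)\ge1-2/T$.*

**Remark.** Here $B=O(\log^2T)$. Part (a) shows that the conditions on $L$ in Theorem 1 cannot be dropped. Part (b) shows that XK's two assertions cannot hold together for any event, even with $M_0$ fixed. Their own events are in fact rare. For fixed parameters, each confines $Q_L$ to at most two values, so its probability tends to zero.

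# Appendix

## A CONCLUSION AND FUTURE WORK

When all agents follow the UCB index, the regret is small if the burn-in completes the exploration, and it can be polynomial otherwise. Assigning exploration to one agent removes this weakness. Whether the same repair works in the presence of malicious agents remains to be studied.

## B RELATED WORK

**Open and batched systems.** The model, the original algorithm and the bound $B$ are due to XK. Xu (2026) studies heterogeneous agents with a different algorithm. In a stable regime, that paper bounds regret by the total population up to an identification time, a form that our bound (4) shares. Its resulting rate has terms $M_0\log T$ and $\log^2T$, and it assumes bounded arrivals and increasingly accurate entry estimates.

A round can also be viewed as a batch of externally imposed size. For that setting, Qiao and Wu (2026) obtain $O(\alpha^2\log(KT)\sum_i1/\Delta_i)$ by arm elimination. Their parameter $\alpha$ is at least the first batch size, which here is at least $M_0$.

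**Techniques.** The index and the threshold $8\log t/\Delta_i^2$ come from Auer et al. (2002). Reward sequences, and the comparison of indices with a level just below $\mu_*$, are standard (Lattimore and Szepesvári, 2020, Chapters 4 and 8). Chawla et al. (2020) and Newton et al. (2021) use random times after which UCB behaves correctly. Using a single explorer follows Wang et al. (2020). Recommending the most played arm, and its pigeonhole analysis, follow Bubeck et al. (2011).

## C PROOF OF THEORETICAL RESULTS

### C.1 Proof intuition and novelty

Lemma 1 contains all the reasoning about rewards. It gives a time $\tau$ after which a well-sampled suboptimal arm never has the largest index. Since $\tau$ is independent of the population, its cubic tail pays for a linearly growing number of agents. The new observation behind Theorem 1 is Lemma 2: on XK's events, every arm is already well sampled when the burn-in ends.

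Beyond elementary probability, we use only Hoeffding's (1963) inequality. It states that the mean of $n$ independent $[0,1]$-valued variables deviates from its expectation by at least $x\ge0$, in a given direction, with probability at most $e^{-2nx^2}$.

### C.2 Lemmas

**Lemma 1.** *Let $n_0\ge1$ and $\delta=K\sum_{n\ge n_0}e^{-n\Delta^2/200}$. There is a random integer $\tau\ge0$, determined by the reward sequences alone, such that:*

*(i) $P(\tau\ge t)\le\delta t^{-3}$ for every integer $t\ge1$;*

*(ii) if every arm has at least $n_0$ burn-in pulls, $t>\max\{L,\tau\}$, and $I_t=i$ is suboptimal, then $N_i(t-1)<8\log t/\Delta_i^2$.*

*Proof.* Call $t$ *bad* if, for some $n\ge n_0$, either

- $U_*(n,t)\le\mu_*-\Delta/20$, or
- some suboptimal $i$ has $n\ge8\log t/\Delta_i^2$ and $\hat\mu_i(n)\ge\mu_i+9\Delta_i/20$.

For a given $n$, Hoeffding's inequality bounds the probability of the first event by $t^{-4}e^{-n\Delta^2/200}$. For given $n$ and $i$, it bounds that of the second by
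$$e^{-81n\Delta_i^2/200}\le t^{-3}e^{-6n\Delta^2/200}.$$
Hence $P(t\text{ is bad})\le\delta t^{-3}$. If $t$ is bad, then so is every earlier round. The last bad round $\tau$, taken to be $0$ if there is none, is therefore almost surely finite and satisfies (i).

If $t>\max\{L,\tau\}$ and $N_i(t-1)\ge8\log t/\Delta_i^2$, the index of $i$ is less than
$$\mu_i+\tfrac9{20}\Delta_i+\tfrac12\Delta_i\le\mu_*-\Delta/20.$$
This is less than the index of $*$, which proves (ii). ∎

**Lemma 2.** *Let $G$ be the event that newcomers pull every arm at least $8\log T/\Delta^2$ times during the burn-in. In both cases of Theorem 1, $P(G^c\mid A)\le2T^{-3}$.*

*Proof.* Both $L\ge C$ and $\log T>L-1$ are large. Fix a population path with at least $k$ newcomers in each of the last $h$ burn-in rounds, where
$$h\ge K,\qquad kh\ge16K^2\log T/\Delta^2.$$
The cyclic rule gives each arm at least $kh/(2K)$ newcomer pulls, which implies $G$. By Hoeffding's inequality, the random rule does the same except with probability $Ke^{-kh/(2K^2)}\le T^{-3}$. It remains to find such $k$ and $h$.

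On $A_2$ we have $Q_t\ge t$, because $\lambda\ge1$ and $Q_t$ is an integer. Take $k=h=\lceil L/2\rceil$. Then $kh\ge L^2/4\ge(C/4)\log T$.

On $A_1$, condition on $Q_L=q$, where $q\ge\frac12\log T$. The arrival rounds are then distributed as $q$ independent uniform draws from $\{1,\dots,L\}$. Take $h=\lceil\sqrt L\rceil$ and $k=\lceil q/2\rceil$, so that $kh\ge(\sqrt C/4)\log T$. A newcomer misses one of the last $h$ rounds with probability $(h-1)/L\le L^{-1/2}$. By a union bound over subsets, at least half of them do so with probability at most $2^qL^{-q/4}=(16/L)^{q/4}\le T^{-3}$. ∎

### C.3 Proof of Regret Upper Bounds in Section 4

#### C.3.1 Proof of Theorem 1

Apply Lemma 1 with $n_0=8\log T/\Delta^2$. On $G$, part (ii) rules out every suboptimal choice in rounds $\max\{L,\tau\}<t\le T$. Thus
$$R_T\le\sum_{t\le L}M_t+\sum_{L<t\le T}M_t\,\big(1_{\{\tau\ge t\}}+1_{G^c}\big).\tag{4}$$

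When we take the expectation given $A$, each $M_t$ in (4) may be replaced by $M_0+\frac32\lambda M_0t$, which is at most $\frac52\lambda M_0t$. On $A_2$ this bound on $M_t$ holds pointwise. On $A_1$ we have $Q_L\le\frac32\lambda M_0L$. For $t\le L$ we then use $E[Q_t\mid Q_L]=tQ_L/L$. For $t>L$, the increment $Q_t-Q_L$ has mean $\lambda(t-L)$ and is independent of $(A_1,G,\tau)$.

Since $\tau$ is independent of $A$, the two lemmas give
$$
\begin{aligned}
E[R_T\mid A]&\le M_0L+\tfrac34\lambda M_0L(L+1)+\tfrac52\lambda M_0\sum_{t\le T}t\,(\delta t^{-3}+2T^{-3})\\
&\le M_0L+\lambda M_0\Big(\tfrac34L(L+1)+5\delta+5/T\Big).
\end{aligned}
$$
For $C$ large we have $5\delta+5/T\le1$. Also $\frac34L(L+1)+1\le L^2$ for $L\ge4$. ∎

#### C.3.2 Proof of Theorem 2

Apply Lemma 1 with $n_0=M_0L/(2K)$, which is a lower bound on the burn-in pulls of each arm. We first show that $J_t$ is optimal for $t>\max\{L,K\tau\}$.

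Suppose that $J_t=i$ is suboptimal. Let $s\le t$ be the last round with $I_s=i$, and put $N=N_i(s-1)$. The explorer pulled $i$ at least $(t-L)/K$ times in rounds $L+1,\dots,s$. Hence
$$s\ge\frac tK,\qquad N\ge n_0+\frac{t-L}K-1\ge\frac t{2K}-1.$$
Since $N\ge n_0\ge C/(2K)$ is large,
$$N\ge\frac{8\log(2K(N+1))}{\Delta^2}\ge\frac{8\log s}{\Delta_i^2}.$$
Lemma 1(ii) forces $s\le\tau$, and so $t\le K\tau$.

After round $\max\{L,K\tau\}$, only the explorer can incur regret. By Lemma 1(ii), it pulls arm $i$ at most $8\log T/\Delta_i^2$ further times. Therefore
$$R_T\le\sum_{t\le L}M_t+\sum_{t\le K\tau}M_t+\sum_i\frac{8\log T}{\Delta_i}.$$

By (1), $E|\xi_t|\le(\lambda^2+\lambda_A+\lambda_D)^{1/2}\le\frac32\lambda$. As $Q_t\le\sum_{u\le t}|\xi_u|$, we get $E[M_t]\le M_0+\frac32\lambda t$. So the first sum has mean at most $M_0L+\frac34\lambda L(L+1)$. By independence, the second has mean at most
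$$\sum_{t\ge1}\big(M_0+\tfrac32\lambda t\big)\,\delta K^3t^{-3}\le3K^3\delta\,(M_0+\lambda)\le1+\frac\lambda2.$$
The last step holds for large $C$, because $M_0\le2Kn_0$ and $\delta$ decays exponentially in $n_0$. This proves (2).

Now let $L=\lceil\log T/M_0\rceil$. If $\log T\ge C$, then $M_0L\ge C$, and (2) implies (3). It also implies $E[R_T]\le B$, since $\frac34L(L+1)+\frac12\le M_0L^2$ whenever $M_0\ge2$ or $L\ge4$. If $\log T<C$, then (3) follows from $E[R_T]\le\sum_{t\le e^C}E[M_t]=O(M_0+\lambda)$. ∎

### C.4 Proof of Regret Lower Bounds in Section 5

*Proof of Theorem 3.* Let arm 2 be the worse arm. Put $x=M_0L$ and $s=\lceil T^{1/16}\rceil$, so that $x-1<\log T\le x$ and $L=o(s)$. We claim that
$$\sum_{t\le L}Q_t\le3x\quad\Longrightarrow\quad R_T\ge M_s/2.\tag{5}$$

Under this hypothesis, $x/2\le N_2(L)\le7x/2$. Suppose arm 2 is not selected in rounds $L+1,\dots,T-1$. Its index in round $T$ is then at least $\frac14+\sqrt{4/7}-o(1)$, while that of arm 1 is $\frac34+o(1)$. So arm 2 is selected in some round of $(L,T]$.

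In the first such round $t$, its bonus must cover the gap, so $\sqrt{2\log t/N_2(L)}\ge\frac12$. This gives $\log t\ge x/16$ and hence $t\ge s$. That round costs $M_t/2\ge M_s/2$, which proves (5).

(a) With $L=2$, both $A_1$ and $A_2$ imply $Q_1+Q_2\le3x$. In both cases $E[M_s\mid A]\ge M_0+s-2\ge s$, and (5) gives the result.

(b) Let $H=\{Q_L=0,\ Q_s\ge s/2\}$. Independent increments and Chebyshev's inequality give $P(H)\ge\frac12e^{-L}$. Since $L\le x/32$, this is at least $\frac14T^{-1/32}$. On $H$, (5) gives $R_T\ge s/4$. As $R_T\ge0$,
$$E[R_T\mid A]\ge\frac s4\,P(A\cap H)\ge\frac{T^{1/16}}4\Big(\frac{T^{-1/32}}4-\frac2T\Big)\ge\frac{T^{1/32}}{20}.\qquad∎$$
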